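\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\one}{\mathbf{1}}

\title{Kernel Mean Embedding and Ball Probabilities:\\ A Short Proof with the Optimal Radius}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hayati, Fukumizu and Parvardeh showed that if one probability measure on a Hilbert space has a larger kernel mean than another at a point, then it gives more mass to some ball around that point, with a radius controlled by the gap and the kernel. This note derives their theorem from one application of Tonelli's theorem. The proof uses fewer hypotheses and gives the best possible bound on the radius. We also determine when a single radius serves all pairs of measures with a given gap, and include short proofs of the two accompanying theorems on characteristic kernels.
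\end{abstract}

\section{Introduction}

Likelihood methods compare models through their densities at the observed data. When the response is a function, no analogue of Lebesgue measure is available, and some other quantity must say how much mass a model puts near an observation.

Delaigle and Hall \cite{DH} obtained such a quantity by approximating small-ball probabilities through the densities of principal component scores. Hayati, Fukumizu and Parvardeh \cite{HFP} proposed the kernel mean function instead, with the aim of comparing different measures. Their proposal rests on their main result, \cite[Theorem 1]{HFP}, which turns an inequality between kernel means into an inequality between ball probabilities. Their proof, the only one we know in the literature, has four stages. The integral is truncated to a large ball, the ball is cut into infinitely many shells, the kernel is approximated by a constant on each shell, and a lemma on series produces a positive partial sum.

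All four stages can be dropped. A decreasing radial kernel is, up to an additive constant, an exact mixture of indicators of balls. A difference of kernel means is therefore an integral of differences of ball probabilities, and both the ball and the bound on its radius can be read from this integral.

The mixture identity is the classical layer-cake formula \cite[Theorem 1.13]{LL}. Ferraty, Mas and Vieu \cite{FMV} and Mas \cite{Mas} used a form of it in functional regression, to express expected kernel weights through small-ball probabilities. It also gives the standard fact that stochastic order is preserved by expectations of increasing functions \cite[Section 1.A]{SS}, which accounts for the qualitative part of the theorem. What this note adds is the application to the theorem of \cite{HFP} and the exact analysis of the radius. The identity is derived where it is used, so none of these works is needed to check the proof.

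Section \ref{sec:kme} states the results. Section \ref{sec:mkm} interprets them for estimation, and Section \ref{sec:disc} concludes. All proofs are in the appendix; that of the main theorem is in Section \ref{app:main}.

\section{Kernel mean functions and ball probabilities}\label{sec:kme}

Let $\HH\neq\{0\}$ be a real separable Hilbert space, and write $B_r(y)=\{x\in\HH:\|x-y\|<r\}$. All measures are Borel. For a bounded continuous kernel $k$, the \emph{kernel mean function} of a probability measure $P$ is
\[
m_P(y)=\int k(x,y)\,P(dx).
\]
A positive definite kernel is \emph{characteristic} if $P\mapsto m_P$ is injective.

In the first three statements, $k(x,y)=\psi(\|x-y\|)$, where $\psi:[0,\infty)\to[0,1]$ is continuous and strictly decreasing. Put
\[
a=\lim_{t\to\infty}\psi(t),\qquad b=\psi(0),
\]
so that $\psi^{-1}$ is a decreasing bijection from $(a,b]$ onto $[0,\infty)$. In \cite{HFP} the kernel is also assumed to be positive definite and characteristic. Neither assumption is needed here.

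\begin{thm}\label{thm:main}
Let $P_1,P_2$ be probability measures on $\HH$, let $y\in\HH$, and suppose that $\delta=m_{P_2}(y)-m_{P_1}(y)>0$. Then $\delta<b-a$, and
\[
P_2(B_r(y))>P_1(B_r(y))\qquad\text{for some } 0<r<R(\delta):=\psi^{-1}(a+\delta).
\]
\end{thm}

\begin{cor}\label{cor:points}
Let $P$ be a probability measure on $\HH$, let $y_1,y_2\in\HH$, and suppose that $\delta=m_P(y_2)-m_P(y_1)>0$. Then $P(B_r(y_2))>P(B_r(y_1))$ for some $0<r<R(\delta)$.
\end{cor}

In \cite{HFP} the radius is said to depend only on $\delta$ and the kernel. What is proved there is an upper bound with this dependence: a cutoff $r_0$ is chosen with $\psi(r_0)\le\delta/2$, and the radius obtained is $(1-L^N)r_0$, where $L\in(0,1)$ and the integer $N$ depends on the measures. Theorem \ref{thm:main} improves this bound, since $R(\delta)<r_0$. It also covers the case $a\ge\delta/2$, in which no such cutoff exists.

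The clause might also be read as promising one radius for all pairs of measures with gap $\delta$. The next proposition shows that this reading is false for small gaps, and that our bound is optimal. Fix $y$, and call $(P_1,P_2)$ a \emph{$\delta$-pair} if $m_{P_2}(y)-m_{P_1}(y)=\delta$.

\begin{prop}\label{prop:sharp}
Let $0<\delta<b-a$.
\begin{enumerate}
\item[(i)] For each $0<s<R(\delta)$ there is a $\delta$-pair such that $P_2(B_r(y))=P_1(B_r(y))$ for all $0<r\le s$.
\item[(ii)] A given $r>0$ satisfies $P_2(B_r(y))>P_1(B_r(y))$ for every $\delta$-pair if and only if
\[
\delta\ge\max\{\psi(r)-a,\ b-\psi(r)\}.
\]
Such a radius exists exactly when $\delta\ge(b-a)/2$, and then $r=\psi^{-1}((a+b)/2)$ is one.
\end{enumerate}
\end{prop}

For example, take $\psi(t)=e^{-t^2}$ and $\delta=1/4$. If $P_1,P_2$ are point masses with kernel means $3/4$ and $1$ at $y$, the radii that work are those with $0<r^2\le\log(4/3)$. If the kernel means are $1/4$ and $1/2$, they are those with $\log2<r^2\le\log4$. No radius works for both pairs.

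The other two theorems of \cite[Section 2]{HFP} concern characteristic kernels. There, a continuous one is obtained by embedding $\ell_2$ in a compact product space and invoking a theorem of Steinwart and Ziegel \cite{SZ}, and the Gaussian kernel is shown to be characteristic on the space $c_{00}$ of finitely supported sequences. Wynne and Duncan \cite{WD} and Guella \cite{Gu} treated the Gaussian kernel on the whole of $\HH$, and Ziegel, Ginsbourger and D\"umbgen \cite{ZGD} gave a short proof through moment generating functions. The following statements contain Theorems 4 and 5 of \cite{HFP}. They are not used in the proofs of the results above.

\begin{thm}\label{thm:exist}
Every separable metric space, and in particular $\HH$, carries a bounded continuous characteristic kernel.
\end{thm}

\begin{thm}\label{thm:gauss}
For $\sigma>0$, the kernel $e^{-\sigma\|x-y\|^2}$ is characteristic on every separable real inner product space, and in particular on $c_{00}$ and on $\HH$.
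\end{thm}

The proof of Theorem \ref{thm:exist} needs neither a compactification nor a uniqueness theorem for transforms. It sums over a countable family of features, a standard device for constructing universal kernels on compact metric spaces (cf.\ \cite{SZ}). The proof of Theorem \ref{thm:gauss} is a condensed form of the argument of \cite{ZGD}, and we claim no novelty for it. It confirms that the example above meets every hypothesis of \cite[Theorem 1]{HFP}.

\section{Application to Maximum Kernel Mean Estimation}\label{sec:mkm}

The estimator proposed in \cite{HFP} maximizes $\theta\mapsto m_{P_\theta}(y)$ at the observation $y$. Wynne and Nagy \cite{WN} identified kernel means of this kind with the $h$-depth of functional data analysis. For the Gaussian kernel, substituting $u=e^{-\sigma r^2}$ in \eqref{eq:layer} below and integrating against $P$ gives
\[
m_P(y)=\int_0^\infty P(B_r(y))\,2\sigma r e^{-\sigma r^2}\,dr.
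\]
The estimator thus maximizes the expected probability of a ball around $y$ whose squared radius is exponential with mean $1/\sigma$. If the fitted model exceeds a competitor by $\delta>0$ in this criterion, Theorem \ref{thm:main} says that it gives more mass to some ball of radius less than
\[
R(\delta)=\sqrt{\sigma^{-1}\log(1/\delta)}.
\]
The same holds for a sample of size $n$, with balls in $\HH^n$, because a product of $n$ Gaussian kernels with parameter $\sigma$ is the Gaussian kernel of that space.

\section{Conclusions and Discussion}\label{sec:disc}

The comparison of ball probabilities by kernel means follows from one exact integral formula, with no approximation step. The proof of Theorem \ref{thm:main} involves only distances from $y$, so it holds unchanged in any metric space. Proposition \ref{prop:sharp} marks the limit of the pseudo-likelihood interpretation. Since $R(\delta)\to\infty$ as $\delta\to0$, a small advantage in kernel mean need not be visible on any small ball. Conclusions about arbitrarily small balls require further information on the measures.

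\appendix
\section{Appendix}

For a pair $P_1,P_2$ and a point $y$, write
\[
D(r)=P_2(B_r(y))-P_1(B_r(y)).
\]

\subsection{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:points}}\label{app:main}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Both kernel means lie in $(a,b]$, so $\delta<b-a$. For $a<u<b$, the inequality $u<\psi(\|x-y\|)$ says exactly that $x\in B_{\psi^{-1}(u)}(y)$. Hence
\begin{equation}\label{eq:layer}
\psi(\|x-y\|)=a+\int_a^b\one\{x\in B_{\psi^{-1}(u)}(y)\}\,du .
\end{equation}
Integrate against $P_2$ and against $P_1$, using Tonelli's theorem, and subtract:
\[
\delta=\int_a^b D(\psi^{-1}(u))\,du .
\]
The integrand is at most $1$, and it tends to $0$ as $u\downarrow a$ because the balls then increase to $\HH$. The interval $(a,a+\delta]$ therefore contributes strictly less than $\delta$. So the integrand is positive at some $u\in(a+\delta,b)$, and $r=\psi^{-1}(u)$ is the required radius.
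\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:points}]
Let $X$ have law $P$, and let $P_i$ be the law of $X-y_i$. Then $m_{P_i}(0)=m_P(y_i)$ and $P_i(B_r(0))=P(B_r(y_i))$. Apply Theorem \ref{thm:main} at $0$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:sharp}}

\begin{proof}
For $a<u\le b-\delta$, let $P_1$ and $P_2$ be point masses at distances $\psi^{-1}(u)$ and $\psi^{-1}(u+\delta)$ from $y$, respectively. They form a $\delta$-pair with
\begin{equation}\label{eq:dirac}
D(r)=\one\{u\le\psi(r)<u+\delta\}.
\end{equation}

(i) Take $u=\psi(s)-\delta$, which exceeds $a$ because $s<R(\delta)$. For $r\le s$ we have $\psi(r)\ge u+\delta$, so $D(r)=0$.

(ii) Put $v=\psi(r)$. If $\delta<v-a$, take $u=v-\delta$. If $\delta<b-v$, take $u=b-\delta$. In either case \eqref{eq:dirac} gives $D(r)=0$, so the condition is necessary.

Conversely, suppose that $\delta\ge\max\{v-a,b-v\}$. The function
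\[
g(x)=\psi(\|x-y\|)-\delta\,\one\{x\in B_r(y)\}
\]
takes values in $(v-\delta,b-\delta]$ on the ball and in $(a,v]$ off it. Both intervals lie in $(v-\delta,v]$. For every $\delta$-pair it follows that
\[
\delta-\delta D(r)=\int g\,dP_2-\int g\,dP_1<\delta,
\]
that is, $D(r)>0$. Finally, the minimum of $\max\{v-a,b-v\}$ is $(b-a)/2$, attained at $v=(a+b)/2$.
\end{proof}

\subsection{Proof of Theorems \ref{thm:exist} and \ref{thm:gauss}}

In both proofs, $\mu$ is a finite signed measure such that $m_\mu:=\int k(x,\cdot)\,\mu(dx)$ vanishes identically, and we show that $\mu=0$. The case $\mu=P-Q$ gives the characteristic property. The case of finitely supported $\mu$ gives strict positive definiteness, which \cite{HFP} includes in the definition.

\begin{proof}[Proof of Theorem \ref{thm:exist}]
Let $(\XX,d)$ be the space, and let $\mathcal U$ be a countable base of its topology that is closed under finite unions. Enumerate as $f_1,f_2,\dots$ the continuous functions
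\[
x\mapsto\min\{1,\ n\,d(x,\XX\setminus U)\},\qquad U\in\mathcal U,\quad n=1,2,\dots,
\]
where $d(x,\emptyset)=\infty$. The series
\[
k(x,y)=\sum_{j\ge1}2^{-j}f_j(x)f_j(y)
\]
converges uniformly, so $k$ is bounded, continuous and positive definite. Moreover,
\[
0=\int m_\mu\,d\mu=\sum_{j\ge1}2^{-j}\Big(\int f_j\,d\mu\Big)^2,
\]
so every $f_j$ has integral zero. Letting $n\to\infty$ gives $\mu(U)=0$ for each $U\in\mathcal U$, by bounded convergence. Every nonempty open set is the union of an increasing sequence in $\mathcal U$. Thus $\mu$ vanishes on all open sets, and $\mu=0$ by the $\pi$--$\lambda$ theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gauss}, after \cite{ZGD}]
Positive definiteness involves finitely many points at a time, so it follows from the Euclidean case. Put $\nu(dx)=e^{-\sigma\|x\|^2}\mu(dx)$, fix a vector $z$, and let
\[
F(w)=\int e^{w\langle z,x\rangle-\sigma\|x\|^2}\mu(dx),\qquad w\in\mathbb C .
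\]
The integrand is entire in $w$ and has modulus at most $e^{|w|^2\|z\|^2/(4\sigma)}$, so $F$ is entire. For real $t$,
\[
F(2\sigma t)=e^{\sigma t^2\|z\|^2}m_\mu(tz)=0.
\]
Hence $F\equiv0$, and $\int e^{i\langle z,x\rangle}\nu(dx)=F(i)=0$ for every $z$.

A finite signed measure on $\mathbb R^n$ is determined by its Fourier transform. Therefore $\nu$ vanishes on every set $\{x:(\langle z_1,x\rangle,\dots,\langle z_n,x\rangle)\in A\}$ with $A\subseteq\mathbb R^n$ Borel. These sets form an algebra. It generates the Borel $\sigma$-algebra, because the space is separable and $\|x-y\|=\sup_j\langle z_j,x-y\rangle$ for any sequence $(z_j)$ dense in the unit ball. So $\nu=0$, and since $e^{-\sigma\|x\|^2}>0$, also $\mu=0$.
\end{proof}

\end{document}
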